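\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\ge{\geqslant}
\def\le{\leqslant}
\def\R{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde O}

\begin{document}

\begin{center}
{\bf ON A NEAR-OPTIMAL DETERMINISTIC GRADIENT METHOD FOR MINIMIZING THE SOFT MAXIMUM OF SMOOTH CONVEX FUNCTIONS IN HIGH DIMENSION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $f_1,\dots,f_m$ be convex functions on $\R^n$ with $L$-Lipschitz gradients. Suppose that these gradients differ from one another by at most $G$ on a closed convex set of Euclidean diameter $R$. We give a deterministic quasi-Newton method that minimizes $\tau\ln\sum_i e^{f_i/\tau}$ on this set to accuracy $\eps\le\tau$ with
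$\tO\big(1+\sqrt{LR^2/\eps}+(G^2R^2/(\tau\eps))^{1/3}\big)$
evaluations of its gradient. The fast gradient method has a square root in place of the cube root. It follows that $\max_i f_i$ can be minimized with
$\tO\big(1+\sqrt{LR^2/\eps}+(GR/\eps)^{2/3}\big)$
such evaluations, whereas the usual smoothing bound has $GR/\eps$ as its last term. Both estimates are optimal up to logarithms among deterministic methods when $m$ and $n$ may be large. We apply them to smooth convex programs with bounded Lagrange multipliers and any number of constraints. Only oracle calls are counted.
\end{abstract}

\section{Introduction}

The cost of solving a smooth convex program by first-order methods depends strongly on the number $m$ of its functional constraints. When $m$ is small, one can apply a geometric method to the low-dimensional dual problem. Pasechnyuk and Stonyakin \cite{PS} did this for two constraints with Nesterov's method of halving a square. Cutting-plane versions were developed in \cite{Gladin,Xu,Fomin}. Another approach linearizes all constraints at every step of the fast gradient method \cite{NesterovBook,ZhangLan,Lezane}. The number of steps is then the same as without constraints, but each step needs all $m$ gradients. The known bounds on the number of gradients for both approaches grow as a power of $m$.

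At the end of \cite{PS} the authors ask about the efficiency of their approach when further constraints are merged by taking their maximum. The difficulty is that a maximum is not smooth. The standard remedy \cite{NesterovSmooth} replaces $F=\max_i f_i$ by the soft maximum $\Phi=\tau\ln\sum_i e^{f_i/\tau}$. Its gradient is a single weighted sum of the $\nabla f_i$, so it can be found by one reverse differentiation pass.

Suppose that the $\nabla f_i$ are $L$-Lipschitz and differ from one another by at most $G$. Then $\nabla\Phi$ has Lipschitz constant $L+G^2/\tau$. On a set of diameter $R$, the fast gradient method therefore minimizes $\Phi$ to accuracy $\eps$ with
\begin{equation}\label{old}
O\left(1+\sqrt{\frac{LR^2}{\eps}}+\left(\frac{G^2R^2}{\tau\eps}\right)^{1/2}\right)
\end{equation}
gradients. To approximate $F$ one takes $\tau\approx\eps/\ln m$, and the last term becomes $\tO(GR/\eps)$. The same order $1/\eps$ holds for mirror-prox \cite{NemirovskiProx} and for the number of Jacobian--vector products in \cite{ZhangLan}. For general nonlinear $f_i$ we know of no better earlier bound whose dependence on $m$ and $n$ is at most logarithmic.

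Faster methods are known for affine $f_i$ and stronger oracles. Carmon et al.\ \cite{Ball} need $\tO((GR/\eps)^{2/3})$ solutions of Newton systems. Karmarkar, O'Carroll and Sidford \cite{KOS25,KOS26} reached the same bound with products of the coefficient matrix and its transpose by arbitrary vectors. This matches a lower bound of Kornowski and Shamir \cite{KS}. Cube-root estimates are also known for quadratic functions whose Hessian has bounded trace; see \cite{Liu}.

The main result of this paper (Theorem~1) is that, for $\eps\le\tau$, the exponent $1/2$ in the last term of \eqref{old} can be replaced by $1/3$, at the cost of logarithmic factors. The $f_i$ may be nonlinear, the method sees only $\nabla\Phi$, and the bound contains neither $m$ nor $n$. Theorem~1 also has a strongly convex version, which applies to regularized logistic regression (Example~1). For the maximum $F$ we obtain $\tO(1+\sqrt{LR^2/\eps}+(GR/\eps)^{2/3})$ gradients (Theorem~2). For smooth convex programs with bounded multipliers, with the other parameters fixed, this gives $\tO(\eps^{-2/3})$ gradients of the Lagrangian. If the objective is strongly convex, as in \cite{PS}, it gives $\tO(\eps^{-1/3})$ (Theorem~3). Theorem~4 shows that the convex estimates of Theorems~1 and~2 are optimal up to logarithms for deterministic methods, when $m$ and $n$ may be large.

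The method uses several known ideas.
\begin{itemize}
\item Its outer loop is an accelerated proximal scheme with a step-size search \cite{MS}. The subproblems are confined to balls on which the curvature of the soft maximum is stable \cite{Ball}.
\item Each attempted step either makes progress or improves a matrix model, as in \cite{JM,KOS25}.
\item Dyadic time scales are used in \cite{KOS26} to limit the movement of a reweighted matrix in bilinear games. Averaging with an earlier iterate inside an accelerated method goes back to \cite{Katyusha}.
\item The model is corrected by space dilations \cite{Shor}, and the corrections are counted with the potential of Byrd and Nocedal \cite{BN}.
\end{itemize}
Two further steps allow nonlinear functions and the weaker oracle. First, the change in a factor of the curvature matrix is bounded by the Bregman divergence of $\Phi$ itself (inequality \eqref{var}). Second, the curvature matrices along the whole trajectory are compressions of one fixed matrix on a larger space. The method learns this matrix from differences of gradients.

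Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. For a positive definite matrix $B$ we write $\|d\|_B^2=\ip{Bd}{d}$. Constants in $O(\cdot)$ are absolute. The symbol $\tO(\cdot)$ also hides a fixed power of the logarithms of $m$ and of the dimensionless ratios of the problem parameters.

\section{Description of the method}

Let $Q\subset\R^n$ be a nonempty closed convex set and let $\tau>0$. We allow an average of several soft maxima:
\begin{equation}\label{Phi}
\Phi(x)=\frac{\tau}{p}\sum_{j=1}^{p}\ln\sum_{i=1}^{m}e^{f_{ij}(x)/\tau}\ \to\ \min_{x\in Q}.
\end{equation}
We assume that, for known $L\ge0$ and $G>0$,
\begin{enumerate}[{(A}1)]
\item every $f_{ij}$ is convex on $\R^n$ and has an $L$-Lipschitz gradient there;
\item $\|\nabla f_{ij}(x)-\nabla f_{i'j}(x)\|\le G$ for all $x\in Q$ and all $i,i',j$.
\end{enumerate}
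Put $M=G^2/\tau$ and $\Phi_*=\min_Q\Phi$. The method knows $Q$ and $\tau$, and may request $\nabla\Phi$ at points of $\R^n$. Auxiliary computations with known data are exact and are not counted.

The method works in stages. At the start of a stage, $Q$ has diameter at most $R$, and we have $y_0\in Q$ with $\Phi(y_0)-\Phi_*\le\Delta$. The stage halves this bound. Its parameters are
\begin{gather*}
X=3+\frac{(L+M)R^2}{\min\{\tau,\Delta\}},\qquad
T=\left\lceil\max\left\{\sqrt{\frac{LR^2}{\Delta}},\ X^{1/3}\ln X\right\}\right\rceil,\qquad
H=\frac{\Delta T^2}{R^2},\\
r=\min\left\{R,\ \frac14\sqrt{\frac{\tau}{L+M}}\right\},\qquad
\delta=Hr^2,\qquad
\zeta=\frac1R\min\left\{\frac{\delta}{36},\ \frac{\Delta}{4T}\right\}.
\end{gather*}
Let $K=20000$, and let $k$ be the least integer with $2^k>12T+216\Delta/\delta$. Iterations are numbered $t=0,1,\dots$; we shall see that always $t<2^k$. Iteration $t$ works with points $y_t,v_t\in Q$, where $v_0=y_0$.

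\medskip
{\bf The model of curvature.} Consider the dyadic intervals in $\{0,\dots,2^k-1\}$: the whole set, its two halves, and so on down to single points. Let $\mathcal E$ be the orthogonal sum of copies of $\R^n$, one for each interval. The map $E_t:\R^n\to\mathcal E$ places its argument in the $k+1$ copies whose intervals contain $t$, and zero in the others.

The method stores a positive definite matrix $S$ on $\mathcal E$. At the start of the stage $S=\frac{H}{k+1}I$. During iteration $t$, the letter $B$ denotes the current value of $E_t^\top SE_t$. A {\it correction} along $d\ne0$ with factor $c\in\{2,1/2\}$ is the replacement
\begin{equation}\label{corr}
S\ \leftarrow\ S+(c-1)\frac{(SE_td)(SE_td)^\top}{\|d\|_B^2}.
\end{equation}

\medskip
{\bf A trial with parameter $a\in[0,1/T]$.} Put
\[
x=y_t+a(v_t-y_t),\qquad \varphi(u)=\Phi(u)+\frac H2\|u-x\|^2,\qquad Q_x=\{u\in Q:\|u-x\|\le r\}.
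\]

1. While $B$ has an eigenvalue greater than $2(H+M)$, make a correction with factor $1/2$ along a corresponding eigenvector.

2. Start from $u_0=x$. For $l=0,1,\dots$ compute
\begin{gather*}
u_{l+1}=\arg\min_{u\in Q_x}\left\{\ip{\nabla\varphi(u_l)}{u}+\frac K2\|u-u_l\|_B^2\right\},\\
s_l=u_{l+1}-u_l,\qquad q_l=\nabla\varphi(u_{l+1})-\nabla\varphi(u_l),\qquad e_l=q_l-KBs_l.
\end{gather*}
If $\|e_l\|\le\zeta$, the trial ends with the point $z=u_{l+1}$. It is {\it accepted} if $\|z-x\|\le r/2$, and {\it rejected for distance} otherwise. If $\|e_l\|>\zeta$, check the inequalities
\begin{equation}\label{test}
\|s_l\|_B^2\le K\ip{q_l}{s_l},\qquad \|q_l\|_{B^{-1}}^2\le K\ip{q_l}{s_l}.
\end{equation}
If both hold, go to the next $l$. Otherwise go to step 3.

3. Take $d=s_l$ if the first inequality fails, and $d=B^{-1}q_l$ otherwise. Rescale $d$ to length $r$ and measure the curvature at $y_t$:
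\[
\varkappa=\ip{\nabla\Phi(y_t+d)-\nabla\Phi(y_t)+Hd}{d}.
\]
If $\varkappa\ge8\|d\|_B^2$, make a correction along $d$ with factor $2$. If $\varkappa\le\|d\|_B^2/8$, make one with factor $1/2$. In either case restart the trial from step 1. If neither case occurs, the trial is {\it rejected for curvature}.

\medskip
{\bf Iteration $t$.}

1. If $t\ge1$, let $2^\nu$ be the largest power of two that divides $t$, and write $t^-=t-2^\nu$. Average the result $z_{t-1}$ of the previous iteration with earlier points:
\begin{equation}\label{avg}
y_t=\frac{1}{k+\nu+1}\left(kz_{t-1}+\sum_{i=0}^{\nu}y_{t-2^i}\right).
\end{equation}

2. Run the trial with $a=1/T$. If it is accepted, select it, call the iteration {\it full}, and go to step 4.

3. Otherwise call the iteration {\it short} and run the trial with $a=0$. If it is rejected, select it; we shall see that it can only be rejected for distance. If it is accepted, bisect $[0,1/T]$, keeping an accepted trial at the left end and a rejected trial at the right end. Stop when the interval has length at most $r/(9R)$, and select the trial at its left end.

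4. With $a$, $x$, $z$ from the selected trial, put $z_t=z$. Let $v_{t+1}$ be the Euclidean projection of $v_t-aT^2(x-z)$ onto $Q$.

The stage ends after $12T$ full iterations. It returns the mean of the points $y_t$ over these iterations.

\section{Proof of the complexity estimate}

The parameter $H$ balances two costs. The proximal scheme needs about $T=\sqrt{HR^2/\Delta}$ full iterations. We shall show that, up to logarithms, there are only $X/T^2$ short iterations and corrections. The two costs are equal when $T\approx X^{1/3}$.

\begin{theorem}
Let the function \eqref{Phi} satisfy {\rm(A1)} and {\rm(A2)}. Successive stages of the method find $\hat x\in Q$ with $\Phi(\hat x)-\Phi_*\le\eps$ after $N$ evaluations of $\nabla\Phi$, where $N$ is as follows.
\begin{enumerate}[{1)}]
\item If $Q$ has diameter at most $R$ and $0<\eps\le\tau$, then
\[
N=O\left(\sqrt{\frac{LR^2}{\eps}}\,\ln Y+Y^{1/3}\ln^3Y\right),\qquad
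Y=3+\frac{LR^2}{\eps}+\frac{G^2R^2}{\tau\eps}.
\]
\item Let $\Phi$ be $\mu$-strongly convex on $Q$ for a known $\mu>0$, and let $y_0\in Q$ with $\Phi(y_0)-\Phi_*\le\Delta_0$ be given. Then for $0<\eps\le\Delta_0$
\[
N=O\left(\left(\sqrt{\frac L\mu}\,\ln Y+Y^{1/3}\ln^2Y\right)\ln\frac{2\Delta_0}{\eps}\right),
\]
where $Y=3+\mu^{-1}(L+G^2/\tau)\max\{1,\Delta_0/\tau\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Items 1--8 concern one stage. Let $x_*$ minimize $\Phi$ on $Q$, and write
\[
D(y,x)=\Phi(y)-\Phi(x)-\ip{\nabla\Phi(x)}{y-x}.
\]
The choice of parameters gives $T\ge2$, $H\ge L$, $k=O(\ln X)$ and
\begin{equation}\label{par}
\frac{R^2}{r^2}\le16X,\qquad \frac MH\le\frac X{T^2},\qquad \frac\Delta\delta\le\frac{16X}{T^2},\qquad
\frac X{T^2}\le\frac T{\ln^3X},\qquad \frac\zeta H\le\frac r{36}.
\end{equation}

\begin{enumerate}[{1.}]
\item {\it The curvature matrix.} First let $p=1$ and omit the index $j$. The numbers $\pi_i(x)=e^{(f_i(x)-\Phi(x))/\tau}$ form a probability vector, and $\nabla\Phi=\sum_i\pi_i\nabla f_i$. Let $W(x)$ be the matrix with rows
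\[
\sqrt{\pi_i(x)/\tau}\,\big(\nabla f_i(x)-\nabla\Phi(x)\big)^\top .
\]
Along a segment $u+\xi s$, $0\le\xi\le1$, we have
\begin{equation}\label{dpi}
\frac{d}{d\xi}\ln\pi_i=\frac1\tau\ip{\nabla f_i-\nabla\Phi}{s}.
\end{equation}
Each $\nabla f_i(u+\xi s)$ is Lipschitz in $\xi$. Almost everywhere, its derivative has norm at most $L\|s\|$ and a nonnegative inner product with $s$. Differentiating $\sum_i\pi_i\nabla f_i$ and integrating, we get
\begin{equation}\label{rep}
\nabla\Phi(u+s)-\nabla\Phi(u)=\int_0^1(W^\top W)(u+\xi s)\,s\,d\xi+w,
\end{equation}
where $\|w\|\le L\|s\|$ and $\ip ws\ge0$. By (A2),
\begin{equation}\label{trace}
\|W(x)\|_F^2\le M\qquad(x\in Q).
\end{equation}
In particular, $\nabla\Phi$ is $(L+M)$-Lipschitz on $Q$.

For general $p$, form $W$ by stacking the matrices of the $p$ soft maxima, each divided by $\sqrt p$. Then \eqref{rep}, \eqref{trace}, and also \eqref{var} and \eqref{stab} below, follow from the case $p=1$ by averaging. We therefore prove them only for $p=1$.

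\item {\it The change of $W$.} We claim that
\begin{equation}\label{var}
\|W(x)-W(y)\|_F^2\le D(y,x)/r^2\qquad(x,y\in Q).
\end{equation}
Put $\pi=\pi(x)$ and $\pi'=\pi(y)$. Average the identity $\Phi=f_i-\tau\ln\pi_i(\cdot)$ at $x$ and at $y$ with the weights $\pi_i$. This gives $D(y,x)=D_1+\tau D_2$, where
\[
D_1=\sum_i\pi_i\big(f_i(y)-f_i(x)-\ip{\nabla f_i(x)}{y-x}\big),\qquad D_2=\sum_i\pi_i\ln\frac{\pi_i}{\pi_i'}.
\]
By (A1) and \cite[Theorem 2.1.5]{NesterovBook},
\[
\sum_i\pi_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2LD_1.
\]
The standard inequalities between total variation, Hellinger distance and relative entropy give
\[
\tfrac12\|\pi-\pi'\|_1\le\|\sqrt\pi-\sqrt{\pi'}\|\le\sqrt{D_2}.
\]
Let $\bar g=\sum_i\pi_i\nabla f_i(y)$. The $i$th row of $\sqrt\tau\,(W(x)-W(y))$ is the sum of three vectors:
\begin{gather*}
\sqrt{\pi_i}\,\big[\nabla f_i(x)-\nabla f_i(y)-(\nabla\Phi(x)-\bar g)\big],\\
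\big(\sqrt{\pi_i}-\sqrt{\pi_i'}\big)\big(\nabla f_i(y)-\nabla\Phi(y)\big),\qquad
\sqrt{\pi_i}\,\big(\nabla\Phi(y)-\bar g\big).
\end{gather*}
The first vectors form a matrix of Frobenius norm at most $\sqrt{2LD_1}$, because centering does not increase a second moment. By (A2), the other two matrices have Frobenius norms at most $G\|\sqrt\pi-\sqrt{\pi'}\|$ and $\frac G2\|\pi-\pi'\|_1$. Hence
\[
\tau\|W(x)-W(y)\|_F^2\le\big(\sqrt{2LD_1}+2G\sqrt{D_2}\big)^2\le(2L+4M)\,D(y,x).
\]
Since $16(L+M)r^2\le\tau$, this proves \eqref{var}.

\item {\it Local norms.} Put $|d|_x^2=\|W(x)d\|^2+H\|d\|^2$. We claim that
\begin{equation}\label{stab}
\tfrac49|d|_x^2\le|d|_u^2\le\tfrac94|d|_x^2\qquad(x\in Q,\ \|u-x\|\le r).
\end{equation}
On the segment $[x,u]$ the gradients $\nabla f_i$ differ by at most $G+2Lr$. So \eqref{dpi} gives
\[
|\ln\pi_i(u)-\ln\pi_i(x)|\le(G+2Lr)r/\tau\le3/8.
\]
The number $\sqrt\tau\,\|W(u)d\|$ is the standard deviation of $\ip{\nabla f_i(u)}{d}$ under $\pi(u)$. Replacing $\nabla f_i(u)$ by $\nabla f_i(x)$ changes it by at most $Lr\|d\|\le\frac14\sqrt{\tau H}\,\|d\|$. Replacing $\pi(u)$ by $\pi(x)$ then changes it by a factor of at most $e^{3/16}$, since a variance is the least mean square deviation from a constant. Thus $|d|_u\le(e^{3/16}+\frac14)|d|_x\le\frac32|d|_x$. The same argument applies with $x$ and $u$ exchanged, which proves \eqref{stab}.

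We need two consequences. Let $u$ and $u+s$ lie within distance $r$ of $x\in Q$, and put $q=\nabla\Phi(u+s)-\nabla\Phi(u)+Hs$. By \eqref{rep}, \eqref{stab} and $L\le H$,
\begin{equation}\label{sec}
\ip qs\ge\tfrac14|s|_x^2,\qquad \ip qd\le4|s|_x|d|_x\quad\text{for all }d.
\end{equation}
Next, let $y,z\in Q$ and $D(y,z)\le\delta$. By \eqref{var}, the numbers $|d|_y$ and $|d|_z$ differ by at most $\sqrt H\|d\|$, which does not exceed either of them. Therefore
\begin{equation}\label{two}
D(y,z)\le\delta\quad\Longrightarrow\quad\tfrac12|d|_y\le|d|_z\le2|d|_y\quad\text{for all }d.
\end{equation}

\item {\it One trial.} Write $y=y_t$. The matrix $S$ stays positive definite under \eqref{corr}, so $B$ is positive definite too. We check three properties.

\begin{enumerate}[{(a)}]
\item {\it One pass through steps 1--3 uses $O(\ln X)$ gradients.} Projection in the norm $\|\cdot\|_B$ is nonexpansive. Hence, whenever \eqref{test} holds,
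\begin{align*}
\|s_{l+1}\|_B^2\le\Big\|s_l-\frac1KB^{-1}q_l\Big\|_B^2
&\le\|s_l\|_B^2-\frac1K\ip{q_l}{s_l}\\
&\le(1-K^{-2})\|s_l\|_B^2.
\end{align*}
The second expression equals $K^{-2}\|e_l\|_{B^{-1}}^2$. Also $\|s_0\|\le r$ and $\|B\|\le2(H+M)$. So, as long as \eqref{test} holds,
\[
\|e_l\|\le2K(H+M)r\,(1-K^{-2})^{l/2}.
\]
By \eqref{par}, $(H+M)r/\zeta\le(1+X)\max\{144\sqrt X,4T^3\}$. Since $T=O(X)$, step 2 ends after $O(\ln X)$ repetitions. Step 3 uses two more gradients, and step 1 uses none.

\item {\it Every correction is justified}, in the sense that
\begin{equation}\label{just}
|d|_y^2\ge2\|d\|_B^2\ \text{ if }c=2,\qquad |d|_y^2\le\tfrac12\|d\|_B^2\ \text{ if }c=\tfrac12.
\end{equation}
In step 1 this follows from \eqref{trace}. In step 3 it follows from $\frac14|d|_y^2\le\varkappa\le4|d|_y^2$, which is a case of \eqref{sec}.

\item {\it If the trial is rejected for curvature, then $|d|_x/|d|_y\notin[1/3,3]$.} Since no correction was made, $\frac1{32}<|d|_y^2/\|d\|_B^2<32$. If the first inequality in \eqref{test} fails, then \eqref{sec} gives $|d|_x^2/\|d\|_B^2<4/K$. Otherwise the second one fails. Before rescaling we then have $\|d\|_B^2=\ip{q_l}{d}>\frac K4|s_l|_x^2$, and
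\[
\|d\|_B^4\le16|s_l|_x^2|d|_x^2<\frac{64}K\|d\|_B^2|d|_x^2.
\]
So $|d|_x^2/\|d\|_B^2>K/64$. In both cases the claim follows from $K/64>9\cdot32$. In particular, a trial with $a=0$ is never rejected for curvature.
\end{enumerate}

Suppose now that the trial ends with a point $z$. Denote by $N_C(z)$ the normal cone of a set $C$ at $z$. The optimality condition in step 2 gives
\begin{equation}\label{res}
e\in\nabla\varphi(z)+N_{Q_x}(z)\quad\text{for some $e$ with }\|e\|\le\zeta.
\end{equation}
Since $\varphi$ is $H$-strongly convex, $z$ is within $\zeta/H\le r/36$ of the minimizer of $\varphi$ on $Q_x$.

Let $P(x)$ be the minimizer of $\varphi$ on all of $Q$. For an accepted trial the ball constraint is inactive. So \eqref{res} holds with $N_Q(z)$, and $\|z-P(x)\|\le r/36$. For a trial rejected for distance,
\begin{equation}\label{far}
\|P(x)-x\|\ge r/2-r/36,
\end{equation}
because $P(x)$ either lies outside the ball or minimizes $\varphi$ on $Q_x$.

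\item {\it One iteration.} Put $\psi(y,v)=\Phi(y)-\Phi_*+\frac{H}{2T^2}\|v-x_*\|^2$. We show that
\begin{equation}\label{step}
\psi(y_t,v_t)-\psi(z_t,v_{t+1})\ge
\begin{cases}
\frac1T\left(\Phi(y_t)-\Phi_*-\frac\Delta4\right)&\text{if $t$ is full},\\[1mm]
\delta/36&\text{if $t$ is short}.
\end{cases}
\end{equation}
Write $y=y_t$ and $v=v_t$. Suppose first that the selected trial is a rejected one. Then $a=0$, $x=y$, $v_{t+1}=v$ and $\|z-y\|>r/2$. By \eqref{res}, $\varphi(z)\le\varphi(y)+\zeta R$. Hence $\Phi(z)\le\Phi(y)-\delta/8+\delta/36$, which gives \eqref{step}.

Suppose next that the selected trial is accepted. The vector $g=H(x-z)+e$ lies in $\nabla\Phi(z)+N_Q(z)$, so
\[
\Phi(u)\ge\Phi(z)+\ip g{u-z}+D(u,z)\qquad(u\in Q).
\]
Add these inequalities for $u=y$ and $u=x_*$ with weights $1-a\ge1/2$ and $a$. The point $(1-a)y+ax_*=x-a(v-x_*)$ lies in $Q$, hence within distance $R$ of $z$. We obtain
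\begin{multline*}
\Phi(z)\le(1-a)\Phi(y)+a\Phi_*-\tfrac12D(y,z)\\
-H\|z-x\|^2+aH\ip{x-z}{v-x_*}+\zeta R.
\end{multline*}
The definition of $v_{t+1}$ and the bound $aT\le1$ give
\[
\frac H{2T^2}\left(\|v_{t+1}-x_*\|^2-\|v-x_*\|^2\right)\le-aH\ip{x-z}{v-x_*}+\frac H2\|z-x\|^2.
\]
Adding the last two inequalities, we find
\begin{multline}\label{acc}
\psi(y,v)-\psi(z,v_{t+1})\\
\ge a(\Phi(y)-\Phi_*)+\frac12D(y,z)+\frac H2\|z-x\|^2-\zeta R.
\end{multline}
For a full iteration this gives \eqref{step}.

In a short iteration, bisection has also produced a rejected trial whose center $x'$ satisfies $\|x'-x\|\le r/9$. Suppose that it was rejected for distance. Since $P$ is a proximal map, the map $x\mapsto x-P(x)$ is nonexpansive. By \eqref{far},
\[
\|z-x\|\ge\frac r2-\frac r{36}-\frac r9-\frac r{36}=\frac r3.
\]
Suppose instead that it was rejected for curvature. Since $\|z-x'\|\le r$, property (c) and \eqref{stab} give a vector $d$ with $|d|_z/|d|_y\notin[1/2,2]$. Then $D(y,z)>\delta$ by \eqref{two}. In either case the right side of \eqref{acc} is at least $\delta/18-\delta/36$. This proves \eqref{step}.

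\item {\it Summation over the stage.} Define
\[
\Psi_t=\psi(y_t,v_t)+\frac1k\sum_{i=0}^{k-1}\left(\Phi\big(y_{2^i\lfloor t/2^i\rfloor}\big)-\Phi_*\right).
\]
Let $\Psi_t'$ be the same expression with $\psi(z_t,v_{t+1})$ in place of $\psi(y_t,v_t)$. Both are nonnegative, and $\Psi_0\le3\Delta$.

In passing from $\Psi_{t-1}'$ to $\Psi_t$, we replace $z_{t-1}$, of weight $1$, and the points $y_{t-2^i}$, $0\le i\le\nu$, of weight $1/k$, by their weighted mean \eqref{avg}. Hence
\[
\Psi_{t-1}'-\Psi_t=D(z_{t-1},y_t)+\frac1k\sum_{i=0}^\nu D(y_{t-2^i},y_t)\ge\frac1kD(y_{t^-},y_t).
\]
We sum these inequalities and \eqref{step}. There are at most $12T$ full iterations, so at every moment of the stage
\begin{equation}\label{ledger}
\frac1T\sum_{t\text{ full}}(\Phi(y_t)-\Phi_*)+\frac\delta{36}N_s+\frac1k\sum_{t\ge1}D(y_{t^-},y_t)\le6\Delta.
\end{equation}
Here the first sum is over the completed full iterations, and $N_s$ is the number of completed short ones. The last sum is over the points $y_t$ formed so far.

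It follows that $N_s\le216\Delta/\delta$. By induction, every iteration has index $t<2^k$, as the description of the method requires. Once $12T$ full iterations are completed, \eqref{ledger} and convexity show that the returned point has error at most $\Delta/2$.

\item {\it The number of corrections.} Fix any moment of the stage, and let $\bar t$ be the current iteration. For each dyadic interval $J$ define a matrix $Z_J$ as follows.
\begin{itemize}
\item For the whole set, $Z_J=W(y_0)$.
\item If $J$ is the right half of its parent and begins at $t\le\bar t$, then $Z_J=W(y_t)-W(y_{t^-})$. In this case the parent begins at $t^-$.
\item In all other cases, $Z_J=0$.
\end{itemize}
Let $Z$ be the map on $\mathcal E$ that sends $(d_J)$ to $\sum_JZ_Jd_J$. Telescoping over the intervals that contain $t$ gives $ZE_t=W(y_t)$ for all $t\le\bar t$. Thus the single matrix
\[
\Sigma=Z^\top Z+\frac H{k+1}I
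\]
represents all the local norms met so far:
\begin{equation}\label{lift}
\ip{\Sigma E_td}{E_td}=|d|_{y_t}^2\qquad(t\le\bar t,\ d\in\R^n).
\end{equation}
Each $t\ge1$ begins exactly one right half. So \eqref{trace}, \eqref{var} and \eqref{ledger} give
\[
\|Z\|_F^2\le M+6k\Delta/r^2.
\]

Keep $\Sigma$ fixed and follow the corrections made up to the chosen moment. Consider
\[
V(S)=\operatorname{tr}(S^{-1}\Sigma)-\ln\det(S^{-1}\Sigma)-\dim\mathcal E\ \ge\ 0.
\]
For the initial $S$ we have $\det(S^{-1}\Sigma)\ge1$, so $V\le(k+1)\|Z\|_F^2/H$. The correction \eqref{corr} multiplies $\det S$ by $c$, and it adds $(c^{-1}-1)(E_td)(E_td)^\top/\|d\|_B^2$ to $S^{-1}$. By \eqref{lift}, it changes $V$ by
\[
\left(\frac1c-1\right)\frac{|d|_{y_t}^2}{\|d\|_B^2}+\ln c.
\]
By \eqref{just}, this is at most $\ln2-1$ when $c=2$, and at most $\frac12-\ln2$ when $c=\frac12$. Both numbers are less than $-1/6$. The number of corrections is therefore at most
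\begin{equation}\label{count}
6(k+1)\left(\frac MH+\frac{6k\Delta}\delta\right)=O\left(\frac{X\ln^2X}{T^2}\right)=O(T).
\end{equation}
This bound holds at every moment. In particular, every trial terminates.

\item {\it The cost of a stage.} A full iteration runs one trial, and a short one runs $O(\ln X)$ trials. By \eqref{par}, $N_s=O(T/\ln^3X)$, so the stage runs $O(T)$ trials. Each restart follows a correction, so by \eqref{count} there are $O(T)$ restarts. By property (a), the stage uses
\begin{equation}\label{stage}
O(T\ln X)=O\left(\sqrt{LR^2/\Delta}\,\ln X+X^{1/3}\ln^2X\right)
\end{equation}
gradients.

\item {\it Combining the stages.} In case 1), take any $x_0\in Q$ and let $y_0$ minimize $\ip{\nabla\Phi(x_0)}{\cdot}$ on $Q$. Since $\nabla\Phi$ is $(L+M)$-Lipschitz on $Q$, we have $\Phi(y_0)-\Phi_*\le(L+M)R^2/2$. Start from this value of $\Delta$ and run stages while $\Delta>\eps$. There are $O(\ln Y)$ stages, and $X\le Y$ in each of them because $\eps\le\tau$. The terms $\sqrt{LR^2/\Delta}$ form a geometric progression, so summing \eqref{stage} gives the claim.

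In case 2), at the start of each stage intersect the original set $Q$ with the ball of radius $\sqrt{2\Delta/\mu}$ about the current point. By strong convexity the intersection contains the minimizer. We can take $R^2=8\Delta/\mu$, and then $X\le8Y$. It remains to sum \eqref{stage} over $\lceil\log_2(\Delta_0/\eps)\rceil$ stages.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
The weights $\pi_i$ and the matrix $W$ appear only in the proof. The method never stores a vector with $m$ components. It therefore applies when $m$ is exponentially large and $\nabla\Phi$ is computed indirectly, as for log-partition functions evaluated by dynamic programming.
\end{remark}

\begin{remark}
The matrix $S$ is a multiple of the identity plus $O(T)$ terms of rank one, on a space of dimension $O(nT)$. The auxiliary work consists of linear algebra with these terms and of minimizing explicit linear or convex quadratic functions on $Q$ and $Q_x$. None of it depends on $m$ or $p$. We have not tried to reduce the numerical constants.
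\end{remark}

\begin{example}
Consider regularized logistic regression on $Q=\R^n$:
\[
\Phi(x)=\frac1p\sum_{j=1}^p\ln\left(1+e^{-\ip{a_j}x}\right)+\frac\mu2\|x\|^2,\qquad\|a_j\|\le1,\quad0<\mu\le1.
\]
It has the form \eqref{Phi} with $f_{1j}=\frac\mu2\|x\|^2$, $f_{2j}=\frac\mu2\|x\|^2-\ip{a_j}x$, $L=\mu$ and $G=\tau=1$. For $y_0=0$ we can take $\Delta_0=\ln2$. For $\eps\le1/2$, Theorem~1 gives
\[
N=O\left(\mu^{-1/3}\ln^2\frac2\mu\,\ln\frac1\eps\right)
\]
full gradients, for any dimension and any sample size. The bound for the fast gradient method is $O(\mu^{-1/2}\ln(1/\eps))$.
\end{example}

\section{On the use of the method for nonsmooth objective functions}

We now take $p=1$ and minimize the maximum itself. Put
\[
F=\max_{1\le i\le m}f_i,\qquad \Phi_\tau=\tau\ln\sum_{i=1}^me^{f_i/\tau},\qquad F_*=\min_QF.
\]
Then $F\le\Phi_\tau\le F+\tau\ln m$.

\begin{theorem}
Let $m\ge2$, and let $f_1,\dots,f_m$ satisfy {\rm(A1)} and {\rm(A2)}. A point $\hat x\in Q$ with $F(\hat x)-F_*\le\eps$ can be found deterministically with $N$ evaluations of $\nabla\Phi_\tau$, for values of $\tau$ chosen by the method, where $N$ is as follows.
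\begin{enumerate}[{1)}]
\item If $Q$ has diameter at most $R$, then
\[
N=\tO\left(1+\sqrt{\frac{LR^2}\eps}+\left(\frac{GR}\eps\right)^{2/3}\right).
\]
\item Let every $f_i$ be $\mu$-strongly convex, and let $y_0\in Q$ with $F(y_0)-F_*\le\Delta_0$ be given. Then for $0<\eps\le\Delta_0$
\[
N=\tO\left(\sqrt{\frac L\mu}+\left(\frac{G^2}{\mu\eps}\right)^{1/3}\right),
\]
where the hidden factor includes $\ln(2\Delta_0/\eps)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}[{1.}]
\item Take $\tau=\eps/(1+\ln m)$ and minimize $\Phi_\tau$ to accuracy $\tau$ by part 1) of Theorem~1. The error in $F$ is at most $\tau+\tau\ln m=\eps$. Here $Y=3+LR^2/\tau+(GR/\tau)^2$, and $(LR^2/\tau)^{1/3}\le1+\sqrt{LR^2/\tau}$. This gives the first estimate.

\item Suppose that $F(y)-F_*\le\Delta$, and take $\tau=\Delta/(4\ln m)$. The function $\Phi_\tau$ is $\mu$-strongly convex, and its error at $y$ is at most $5\Delta/4$. Reduce this error to $\Delta/4$ by part 2) of Theorem~1, in which
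\[
Y=3+5\ln m\left(\frac L\mu+\frac{4G^2\ln m}{\mu\Delta}\right).
\]
The error in $F$ is now at most $\Delta/2$. Repeating this while $\Delta>\eps$ and using $L\ge\mu$ gives the second estimate.\qedhere
\end{enumerate}
\end{proof}

\section{On applying the method to convex programs with many constraints}

\subsection{Problem statement}

Consider the problem
\begin{equation}\label{prog}
f(x)\to\min,\qquad x\in Q,\qquad g_1(x)\le0,\ \dots,\ g_m(x)\le0.
\end{equation}
We assume that $f$ and the $g_i$ are convex on $\R^n$, with gradients that are Lipschitz with constants $L_f$ and $L_g$ respectively. We also assume that $\|\nabla g_i\|\le M_g$ on $Q$.

Suppose that the optimal value $f_*$ is attained. Suppose also that there is a vector of Lagrange multipliers $\lambda^*\ge0$ with
\[
f+\sum_i\lambda_i^*g_i\ge f_*\ \text{ on }Q,\qquad \lambda_1^*+\dots+\lambda_m^*\le A,
\]
where $A>0$ is known. Slater's condition provides such a bound. For $m=2$ it defines the triangle of dual variables used in \cite{PS}.

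By one {\it evaluation of the Lagrangian} at $x$ we mean computing the numbers $g_i(x)$ and then one vector $\nabla f(x)+\sum_i\lambda_i\nabla g_i(x)$, with weights chosen by the method.

\subsection{The number of evaluations of the Lagrangian}

\begin{theorem}
Under the assumptions of Section~5.1, put $L=L_f+2AL_g$. If $Q$ has diameter at most $R$, then a point $\hat x\in Q$ with
\[
f(\hat x)-f_*\le\eps,\qquad\max_ig_i(\hat x)\le\eps/A
\]
can be found with
\[
\tO\left(1+\sqrt{\frac{LR^2}\eps}+\left(\frac{AM_gR}\eps\right)^{2/3}\right)
\]
evaluations of the Lagrangian.

Suppose instead that $f$ is $\mu$-strongly convex. Let $y_0\in Q$ and $\Delta_0\ge\eps$ be given, with $f(y_0)+2A\max\{0,\max_ig_i(y_0)\}-f_*\le\Delta_0$. Then
\[
\tO\left(\sqrt{\frac L\mu}+\left(\frac{A^2M_g^2}{\mu\eps}\right)^{1/3}\right)
\]
evaluations suffice.
\end{theorem}

\begin{proof}
Apply Theorem~2 to the $m+1$ functions $f_0=f$ and $f_i=f+2Ag_i$. They satisfy (A1), and they satisfy (A2) with $G=4AM_g$. The gradient of their soft maximum is $\nabla f+\sum_{i\ge1}2A\pi_i\nabla g_i$. The weights $\pi_i$ depend only on the numbers $g_i(x)$, so this gradient costs one evaluation of the Lagrangian.

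Let $g_+=\max\{0,g_1,\dots,g_m\}$. On $Q$ we have $f+Ag_+\ge f+\sum_i\lambda_i^*g_i\ge f_*$. Hence $F=f+2Ag_+\ge f_*+Ag_+$, and $F_*=f_*$. The inequality $F(\hat x)\le f_*+\eps$ now gives both required bounds.
\end{proof}

\begin{remark}
Ouyang and Xu \cite{OX} proved lower bounds of order $\eps^{-1}$ and, in the strongly convex case, $\eps^{-1/2}$ for affinely constrained problems. These do not contradict Theorem~3. They fix the spectral norm of the constraint matrix and the Euclidean norm of $\lambda^*$. Here we fix the Lipschitz constants of the individual constraints and the sum of the multipliers.
\end{remark}

\section{On the sharpness of the estimates}

We prove the lower bounds for an oracle stronger than the one the method uses. A query is a pair $(x,\lambda)\in\R^n\times\R^m$. The answer consists of all the values $f_i(x)$ and the vector $\sum_i\lambda_i\nabla f_i(x)$. Two such queries give $\nabla\Phi_\tau(x)$ for any $\tau$.

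The construction is the standard chain for linear equations \cite{Nem92,OX}. The resulting exponent for $F$ is already known from \cite{KS}. We include the proof because it also covers $\Phi_\tau$.

\begin{theorem}
Let $m=4(N+1)$ and $n\ge2(N+1)$, and let $Q$ be the ball of diameter $R$ centered at the origin. Put $\sigma=GR/\sqrt{128(N+1)^3}$. For every deterministic method that makes $N$ queries, there are affine functions $f_1,\dots,f_m$ satisfying {\rm(A2)} for which its output $\hat x$ obeys
\[
F(\hat x)-F_*\ge\sigma,\qquad
\Phi_\tau(\hat x)-\min_Q\Phi_\tau\ge\tau\ln\left(1+\frac{\sigma^2}{2\tau^2}\right)\quad\text{for all }\tau>0.
\]
\end{theorem}

\begin{proof}
\begin{enumerate}[{1.}]
\item Put $h=N+1$ and $\theta_0=R/(2\sqrt h)$. For orthonormal systems $b_1,\dots,b_h\in\R^{2h}$ and $w_1,\dots,w_h\in\R^n$, define
\[
\theta_j(x)=\ip{w_j}x,\qquad c(x)=\sum_{j=1}^h\big(\theta_{j-1}(x)-\theta_j(x)\big)b_j.
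\]
The $4h$ functions $f_i$ are the coordinates of $\frac G4c$ and of $-\frac G4c$. The Jacobian of $c$ has spectral norm at most $2$. So $\|\nabla f_i\|\le G/2$, and (A2) holds. All $f_i$ vanish at the point $\bar x=\theta_0\sum_jw_j$, which lies in $Q$.

\item We choose the vectors while the method runs, starting from any unit vector $b_1$. Let $(x_t,\lambda_t)$ be the $t$th query, and let $\eta_t\in\R^{2h}$ be the difference of the two halves of $\lambda_t$. Choose $w_t$ orthogonal to $x_1,\dots,x_t$ and to the earlier $w_j$. Choose $b_{t+1}$ orthogonal to $\eta_1,\dots,\eta_t$ and to the earlier $b_j$. At the end, choose $w_h$ in the same way with $x_h=\hat x$. The dimensions allow all these choices.

For $j\ge t$ we have $\theta_j(x_t)=0$, and for $j>t$ we have $\ip{b_j}{\eta_t}=0$. So the answer to query $t$ involves only $b_1,\dots,b_t$ and $w_1,\dots,w_t$. The answers are therefore consistent with the final functions.

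\item Since $\theta_h(\hat x)=0$, the Cauchy--Schwarz inequality gives $\|c(\hat x)\|^2\ge\theta_0^2/h$. Hence $\frac1m\sum_if_i(\hat x)^2\ge\sigma^2$. The $f_i$ come in pairs of opposite sign, so $F(\hat x)\ge\sigma$ and
\[
\frac1m\sum_ie^{f_i(\hat x)/\tau}=\frac1m\sum_i\cosh\frac{f_i(\hat x)}\tau\ge1+\frac{\sigma^2}{2\tau^2}.
\]
It remains to compare with $F(\bar x)=0$ and $\Phi_\tau(\bar x)=\tau\ln m$.\qedhere
\end{enumerate}
\end{proof}

Thus accuracy $\eps$ for $F$ requires $(N+1)^3\ge G^2R^2/(128\eps^2)$. Since $e^s-1\le2s$ on $[0,1]$, accuracy $\eps\le\tau$ for $\Phi_\tau$ requires $(N+1)^3\ge G^2R^2/(512\tau\eps)$. If all $f_i$ are equal, the problem is ordinary smooth convex minimization. In high dimension this needs a number of queries of order $\sqrt{LR^2/\eps}$ \cite{Nem92,NesterovBook}. So part 1) of Theorem~1 and part 1) of Theorem~2 are optimal up to logarithmic factors among deterministic methods, when $m$ and $n$ may be large.

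\begin{remark}
Add $\frac\mu2\|x\|^2$ to every $f_i$ in this construction, take $Q=\R^n$, and set $R=4G/(\mu\sqrt{128h^3})$. Then $F(0)-F_*\le G^2/\mu$, while
\[
F(\hat x)-F_*\ge\sigma-\frac{\mu R^2}8=\frac{G^2}{64\mu h^3}.
\]
So for $\Delta_0\ge G^2/\mu$ the term $(G^2/(\mu\eps))^{1/3}$ in part 2) of Theorem~2 is also necessary for deterministic methods.
\end{remark}

\section{Conclusion}

We have determined, up to logarithms, the deterministic gradient complexity of minimizing a soft maximum of smooth convex functions in high dimension to accuracy $\eps\le\tau$. The curvature $G^2/\tau$ created by merging the functions enters under a cube root, while their own smoothness constant $L$ enters under the usual square root. For the exact maximum, merging costs an additive term of order $(GR/\eps)^{2/3}$, again up to logarithms.

The results concern Euclidean geometry, exact gradients and the number of oracle calls. The lower bounds do not cover randomized methods. For small $m$, the methods cited in the introduction may need fewer gradients. Our constants are large, and we have carried out no numerical experiments. It would be useful to know whether a standard quasi-Newton update, without the larger space $\mathcal E$, achieves the same estimates.

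\begin{thebibliography}{99}
\bibitem{Xu} Y.~Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282.
\end{thebibliography}

\end{document}
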